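# Limits on Curvature Reduction in Paraboloidal Surrogates Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**— The paraboloidal surrogates coordinate descent (PSCD) method of Erdoğan and Fessler uses the smallest curvature for which a parabola majorizes each term of the negative transmission log-likelihood. Half of that curvature already gives monotonicity when the surrogate is minimized exactly. We show that cyclic coordinate descent loses this factor of two. Consider rules that set each curvature from the data and line integral of its own ray. With one sweep per iteration and at most $m$ pixels per ray, such a rule is always monotonic if and only if it is at least $m/(m+1)$ times the Erdoğan–Fessler curvature. With any fixed number of sweeps and no bound on $m$, no reduction is possible. The faster "precomputed" curvature can be unstable on convex problems whose data are fitted to relative accuracy $O(1/m)$. The effect also occurs on a finely sampled parallel-beam scanner with uniform mean counts and an $n\times n$ raster. There, a view-dependent gain error of size $\varepsilon$ makes the precomputed algorithm amplify some small initial errors by $\exp(\Omega(\varepsilon^2n))$, once $\varepsilon^2 n$ is large.

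**Keywords**— Transmission tomography, optimization transfer, coordinate descent, lower bounds

## I. Introduction

Penalized-likelihood reconstruction of attenuation maps requires iterative algorithms, preferably ones that never increase the objective. Erdoğan and Fessler [1] obtained such an algorithm by placing a parabola above each likelihood term and applying coordinate descent to the resulting surrogate. They derived the smallest curvature $c^*$ for which the parabola stays above the term. They also proposed a cheaper precomputed curvature, which has no guarantee but was monotonic in all of their experiments. Surrogates of this kind remain in use [2], [3].

The optimality of $c^*$ in [1], like the general theory of sharp quadratic majorization [4], is optimality among *majorizers*. It does not say how small the curvature of a *monotonic algorithm* can be. The two questions have different answers for exact minimization, where $c^*/2$ suffices by the step-doubling argument of de Leeuw and Heiser [5]. One might expect PSCD to have a similar margin, and expect that margin to protect the precomputed curvature.

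The closest earlier analysis is linear. A sweep on a uniformly underestimated Hessian is an extrapolated Gauss–Seidel step. This is a case of accelerated overrelaxation, whose convergence conditions are classical [6], [7]. Sauer and Bouman [8] studied the frequency response of Gauss–Seidel in tomography with the exact Hessian. Sun and Ye [9] showed that cyclic order can be much slower than random order. Scheinberg and Tang [10] analyzed random coordinate descent on inexact quadratic models, using a test for sufficient decrease. To our knowledge, earlier work neither characterizes the monotonic curvatures for PSCD nor proves that the precomputed curvature can fail on nearly consistent data.

In this paper we do both. Table I summarizes the thresholds. Section II defines the algorithms, and Section III treats general system matrices. Section IV shows that the loss of margin also occurs for parallel-beam scanners with square pixels.

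**TABLE I.** Multiple of $c^*$ needed for monotonicity on all problems of a class.

| Treatment of the surrogate | Multiple | Status |
|---|---|---|
| Exact minimization | $1/2$ | necessary and sufficient |
| One cyclic sweep, at most $m$ pixels per ray | $m/(m+1)$ | necessary and sufficient |
| $k$ cyclic sweeps, $k$ fixed, any system | $1$ | necessary and sufficient |
| Random pixels, geometric stopping, $k$ sweeps on average | $(k+1)/(2k+1)$ | sufficient in expectation |

## II. The Problem

Let $A=\{a_{ij}\}$ be a nonnegative system matrix with $p$ columns, none of them zero. We call it *$m$-sparse* if every row has at most $m$ nonzero entries. The objective, to be minimized over $\mu\ge0$, is

$$\Phi(\mu)=\sum_i h_i([A\mu]_i)+\beta R(\mu),\qquad h_i(l)=b_ie^{-l}+r_i-y_i\log(b_ie^{-l}+r_i).$$

Here $b_i>0$ and $y_i,r_i,\beta\ge0$ are real numbers. The penalty $R$ belongs to the class in [1]. In particular it is nonnegative, convex and differentiable, and along each coordinate it has tangent majorizing parabolas of bounded curvature.

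For a ray with line integral $l\ge0$, put $B(\delta)=h(l+\delta)-h(l)-\dot h(l)\delta$. The optimum curvature of [1] is

$$c^*(l)=\min\{c\ge0:\ B(\delta)\le c\delta^2/2\ \text{ for all }\delta\ge-l\}. \tag{1}$$

It is shown there that $c^*(l)=[2B(-l)/l^2]_+$ for $l>0$.

A *curvature rule* is a positive function $c(l;b,y,r)$ that is bounded near $l=0$ for each $(b,y,r)$. The three curvatures of [1], with the small positive floor used there, are rules. Inequalities between rules are meant to hold at every $(l,b,y,r)$.

One iteration of PSCD from $\mu$ sets $l_i=[A\mu]_i$ and $c_i=c(l_i;b_i,y_i,r_i)$, and forms

$$f(d)=\sum_i\dot h_i(l_i)\delta_i+\tfrac12Q(d)+\beta\,[R(\mu+d)-R(\mu)],\qquad \delta=Ad,\quad Q(d)=\sum_ic_i\delta_i^2 .$$

An update of pixel $j$ adds to $d_j$ the step

$$\Delta=\arg\min_{\Delta'\ge-\mu_j-d_j}\left\{\partial_jf(d)\Delta'+\tfrac12D_j\Delta'^2\right\},\qquad D_j=\sum_ia_{ij}^2c_i+\beta p_j. \tag{2}$$

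Here $p_j\ge0$ is the curvature of the parabola that majorizes $R$ along coordinate $j$. For quadratic $R$ it equals $\partial_j^2R$. Starting from $d=0$, the algorithm makes $k$ sweeps over $j=1,\dots,p$ and returns $\mu+d$. It is *monotonic* on a problem if $\Phi(\mu+d)\le\Phi(\mu)$ for every $\mu\ge0$.

We use three elementary facts. First, the step (2) satisfies, for every feasible $\Delta'$,

$$f(d+\Delta e_j)-f(d)\le\partial_jf\,\Delta+\tfrac12D_j\Delta^2,\qquad(\partial_jf+D_j\Delta)(\Delta'-\Delta)\ge0. \tag{3}$$

Second, since $f(0)=0$ and $f-Q/2$ is convex,

$$\nabla f(d)'d\ge f(d)+\tfrac12Q(d). \tag{4}$$

Third, by (1), every feasible $d$ satisfies

$$\Phi(\mu+d)-\Phi(\mu)\le f(d)+\tfrac12\sum_i(c_i^*-c_i)\delta_i^2. \tag{5}$$

If $d$ minimizes $f$ exactly over the feasible set, the left side of (4) is nonpositive. Then (5) gives monotonicity for $c\ge c^*/2$. The question is how much of this margin survives in PSCD.

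## III. Curvature Thresholds

### A. Monotonic Rules

**Theorem 1:** Let $c$ be a curvature rule and let $k,m\ge1$ be integers.

- (a) If $c\ge\frac{km}{km+1}c^*$, then $k$-sweep PSCD is monotonic on all $m$-sparse problems.
- (b) One-sweep PSCD is monotonic on all $m$-sparse problems if and only if $c\ge\frac m{m+1}c^*$.
- (c) For each fixed $k$, $k$-sweep PSCD is monotonic on all problems if and only if $c\ge c^*$.

The counterexamples in (b) and (c) have $\beta=0$.

*Proof of (a):* Taking $\Delta'=0$ in (3) shows that each update lowers $f$ by at least $\frac12\sum_ic_ia_{ij}^2\Delta^2$. Each $\delta_i$ is a sum of at most $km$ nonzero terms $a_{ij}\Delta$. The Cauchy–Schwarz inequality gives $f(d)\le-Q(d)/(2km)$, and (5) completes the proof. ■

This also proves sufficiency in (b) and (c).

### B. Necessity

We first show that the gradient can be prescribed freely, at a negligible cost in curvature.

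**Lemma 1:** Take a problem with $\beta=0$, an image $\mu\ge0$ and any $g\in\mathbb R^p$. Let $d$ be the result of $k$ sweeps of (2) applied to $g'd+Q(d)/2$ in place of $f$. Suppose that

$$g'd+\sum_iB_i(\delta_i)>0. \tag{6}$$

Then one can add finitely many rays, each meeting one pixel, so that PSCD strictly increases the objective from $\mu$.

*Proof:* Let $\gamma=g-\nabla\Phi(\mu)$. For each $j$ with $\gamma_j\ne0$, add $K$ rays that meet only pixel $j$. Give them weight $|\gamma_j|/K$ and data $(b,y,r)=(2,\,2+\operatorname{sgn}\gamma_j,\,0)$, so that $\dot h(0)=\operatorname{sgn}\gamma_j$.

As $K\to\infty$, their contribution to the gradient tends to $\gamma_j$. Their contribution to the change in the objective tends to $\gamma_jd_j$, uniformly for bounded $d$. Their contribution to $D_j$ is $O(1/K)$, because the rule is bounded near zero.

The result of $k$ sweeps is continuous in the gradient and Hessian of the surrogate as long as the diagonal is positive. Hence the change in the objective tends to the left side of (6). ■

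*Proof of necessity in (b):* Suppose that $(1+1/m)c<c^*$ at some $(l,b,y,r)$. By (1), there is a $\Lambda\ge-l$ with $B(\Lambda)>(1+1/m)c\Lambda^2/2$.

Take one ray with these data, crossing $m$ pixels with unit weights. Put $\mu_j=l/m$ and $g_j=-jc\Lambda/m$. By induction, the derivative at pixel $j$ on its turn is $-c\Lambda/m$. So every pixel takes the feasible step $\Lambda/m$. Then $\delta=\Lambda$ and $g'd=-(1+1/m)c\Lambda^2/2$, which gives (6). ■

For $m=1$ this example has a single pixel, so it also shows that $c^*/2$ is necessary under exact minimization.

The example does not prove (c), because a second sweep disturbs the first. Appendix A constructs a system in which each of the $k$ sweeps moves one line integral a $k$th of the way to a chosen target, while the surrogate stays almost constant.

### C. Convergence Rate

For local statements we assume that $r_i=0$ and $R$ is quadratic, so that $\Phi$ is convex. We also assume that $\Phi$ has a minimizer $\hat\mu>0$ with Hessian $H\succ0$, and that the rule is continuous in $l$. We call this the *regular case*.

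Write $\hat y_i=b_ie^{-[A\hat\mu]_i}$. The Hessians of the objective and the surrogate at $\hat\mu$ are

$$H=A'\operatorname{diag}(\hat y_i)A+\beta\nabla^2R,\qquad S=A'\operatorname{diag}(c_i)A+\beta\nabla^2R.$$

Let $D$ be the diagonal of $S$, and let $M$ be its lower triangle including the diagonal. Then $M+M'=S+D$. The constraints are inactive near $\hat\mu$, and the Jacobian of one iteration at $\hat\mu$ is

$$G=I-WH,\qquad W=\sum_{s=0}^{k-1}(I-M^{-1}S)^sM^{-1}. \tag{7}$$

We call $\hat\mu$ *unstable* for an iteration whose Jacobian has an eigenvalue of modulus greater than one.

Let $\|x\|_H^2=x'Hx$. For $k=1$ and $d=M^{-1}Hx$, expanding the square gives the classical identity

$$\|Gx\|_H^2=\|x\|_H^2-d'(S+D-H)d. \tag{8}$$

Theorem 1 now limits the speed of every monotonic rule. Suppose that $k=1$, $\beta=0$, and all line integrals of $\hat\mu$ are at least $L>0$. For $r=0$ we have $c^*/\ddot h=2(e^l-1-l)/l^2$, which increases with $l$. A rule that is monotonic on all $m$-sparse problems therefore has

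$$S\succeq\lambda H,\qquad \lambda=\frac{2m}{m+1}\,\frac{e^L-1-L}{L^2}.$$

Then $\lambda\|d\|_H^2\le2d'Md=2d'Hx$, so $\|Gx\|_H\ge(1-2/\lambda)\|x\|_H$ for every $x$. For large $L$, halving any error takes $\Omega(e^L/L^2)$ steps of the linearized iteration.

### D. Precomputed Curvature

The precomputed curvature of [1] is $(y_i-r_i)^2/y_i$, which equals $y_i$ in the regular case. The true curvature at the solution is $\hat y_i$. Define the *misfit* as $\varepsilon=\max_i|y_i/\hat y_i-1|$. With exact minimization, any misfit below $1/2$ gives $H\prec2S$ and hence local convergence. PSCD tolerates much less.

**Theorem 2:** Consider PSCD with the precomputed curvature in the regular case.

- (a) If $k=1$, $A$ is $m$-sparse and $\varepsilon<1/(m+1)$, then $\|G\|_H<1$.
- (b) Let $k=1$, $m\ge2$ and $1/(m+1)<\varepsilon<1$. There is an $m$-sparse, strictly convex, unpenalized problem with misfit $\varepsilon$ whose minimizer is unstable.
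- (c) For every $k\ge1$, such a problem exists whenever $m\ge12$ and $\pi^2/(2m-4\pi)<\varepsilon<1$.

The bound in (c) does not depend on $k$. No fixed number of sweeps restores the tolerance of exact minimization.

*Proof:* (a) We have $\hat y_i-y_i\le\varepsilon y_i/(1-\varepsilon)$, and Cauchy–Schwarz gives $\sum_iy_i\delta_i^2\le m\,d'Dd$. Hence $H-S\preceq\frac{m\varepsilon}{1-\varepsilon}D\prec D$. Now apply (8).

(b), (c) Arrange $p\ge2m$ pixels in a ring. For each run of $m$ consecutive pixels, include a ray with unit weights, $\hat y=1$ and $y=1-\varepsilon$. For each pixel, include a ray that meets only that pixel, with weight $a>0$, $\hat y=m/a$ and $y=(1+\varepsilon)m/a$. Choose any $\hat\mu>0$, and choose the $b_i$ to produce these $\hat y_i$.

The gradient $A'(y-\hat y)$ vanishes, and

$$H=T+amI,\qquad S=(1-\varepsilon)T+(1+\varepsilon)amI,$$

where $T\succeq0$ is the circulant with entry $[m-s]_+$ at cyclic distance $s$. Let $Z$ be the Gauss–Seidel iteration matrix of $T$. As $a\to0$, (7) gives

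$$G\to I-\frac{I-Z^k}{1-\varepsilon}=\frac{Z^k-\varepsilon I}{1-\varepsilon}.$$

By Lemma 2 in Appendix B, as $p\to\infty$ some eigenvalues of $Z^k$ approach a negative number $-\sigma$. We can take $\sigma=(m-1)/(m+1)$ in case (b), and $\sigma\ge1-\pi^2/(m-2\pi)$ in case (c). In both cases $\varepsilon>(1-\sigma)/2$, which means $(\sigma+\varepsilon)/(1-\varepsilon)>1$. Take $p$ large and then $a$ small. ■

### E. Random Order

Randomization recovers part of the margin on every system, in expectation. The proof combines the potential function of [11], [12] with the geometric stopping device of [13].

**Theorem 3:** Fix each $p_j$ at a constant large enough for majorization at every image. In each iteration, apply (2) to $U$ pixels drawn independently and uniformly. Let $U$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $kp$. If $c\ge\frac{k+1}{2k+1}c^*$, then $\mathbb E\,\Phi(\mu+d)\le\Phi(\mu)$ for every problem and every $\mu\ge0$.

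*Proof:* Let $\Psi(d)=f(d)+\frac12\sum_jD_jd_j^2$. By (3) with $\Delta'=-d_j$, an update of pixel $j$ changes $\Psi$ by at most

$$(\partial_jf+D_j\Delta)(\Delta+d_j)-d_j\partial_jf\le-d_j\partial_jf .$$

By (4), the expected change is at most $-(f+Q/2)/p$.

Since $f$ is bounded below, the steps are bounded, so the sums that follow converge absolutely. Weight update $s+1$ by $\Pr(U>s)=kp\Pr(U=s)$ and sum over $s$. At the final $d$ this gives

$$\mathbb Ef\le\mathbb E\Psi\le-k\,\mathbb E(f+Q/2).$$

Hence $\mathbb E[f+\frac k{2(k+1)}Q]\le0$. Since $c^*-c\le\frac k{k+1}c$, the claim follows from (5). ■

## IV. Results for Parallel-Beam Scanners

The systems used so far were built for the proofs. We now take an $n\times n$ grid of unit square pixels, and parallel rays whose normal makes an angle $\theta\in[0,\pi)$ with the horizontal axis.

Let $r=0$, and let $R$ be half the sum of squared differences between horizontally or vertically adjacent pixels. Let $\hat\mu$ be a positive constant image, or any positive image if $\beta=0$. Choose the blank scan so that $\hat y$ is the same on every ray. Scaling $b$, $y$ and $\beta$ together does not change the iterations below, so we take $\hat y=1$.

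For $0<\varepsilon\le1/2$ we consider two cases.

- **Gain error.** The data are $y=1-\varepsilon\cos2\theta$, and the algorithm uses the precomputed curvature. Put $v(\theta)=\cos2\theta$.
- **Reduced curvature.** The data are exact, $y=1$, and the algorithm uses $c=(1-\varepsilon)\ddot h$. Put $v(\theta)=1$. This is the limit of the rule $(1-\varepsilon)c^*$ for a weakly attenuating object.

Each pixel has the same total weight in every view, and $\cos2\theta$ averages to zero over the views used below. So in both cases $\hat\mu$ is an exact minimizer, and the curvature there is $1-\varepsilon v(\theta)$.

### A. Loss of Monotonicity

**Theorem 4:** Use views $\theta=0,\pi/V,\dots,(V-1)\pi/V$ with $V$ even. Tile each view by strips of unit width, and let $a_{ij}$ be the area of overlap. Assume $H\succ0$, which holds if $\beta>0$.

There is an absolute constant $C$ such that the following holds in both cases, for $k=1$ and every pixel order. If $\varepsilon n\ge C(1+\beta/V)$, then PSCD increases $\Phi$ at images arbitrarily near $\hat\mu$. If, in addition, the order is reversed on alternate iterations, then $\hat\mu$ is unstable for the two-iteration map.

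*Proof:* Let $d$ be the indicator of a rectangle of height $n$ and width $u=\lfloor n/C_0\rfloor$. We choose $C_0$ below, and take $C$ large enough that $u\ge2$. In each view the entries of $Ad$ sum to $un$. Let $E(\theta)$ be the sum of their squares.

For $0\le\theta\le\pi/6$ we have $v\ge1/2$, and at most $u+2+n\theta$ entries are nonzero. Thus $E(\theta)\ge u^2n/(2/C_0+\theta)$. In a view with $v<0$, every chord of the rectangle has length at most $\sqrt2u$, so $E(\theta)\le\sqrt2u^2n$. Comparing the sum over the first group of views with an integral gives

$$d'(H-S)d=\varepsilon\sum_\theta v(\theta)E(\theta)\ge\varepsilon Vu^2n\left[\frac{\log(1+\pi C_0/12)}{2\pi}-\sqrt2\right].$$

Choose $C_0$ so that the bracket is at least one. Since $d'Dd\le(2V+4\beta)un$, we get $d'(S+D-H)d<0$ for large $C$. By (8), $\|G\|_H>1$. The first claim follows because $\Phi(\hat\mu+x)-\Phi(\hat\mu)\sim\frac12\|x\|_H^2$ as $x\to0$.

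Reversing the order replaces $M$ by $M'$, and so replaces $G$ by its adjoint in the $H$ inner product. The product of the two has the eigenvalue $\|G\|_H^2>1$. ■

A strip meets $O(n)$ pixels, so Theorem 2(a) shows that the order $1/n$ is sharp for gain errors when $\beta/V$ is bounded.

### B. Exponential Amplification

We now keep the raster order fixed and allow any number of sweeps. We use the limit of fine sampling, in which $A$ takes exact line integrals and the sum over rays becomes an integral with respect to $ds\,d\theta/(2\pi)$. Here $s$ is the detector coordinate.

**Theorem 5:** For every $k\ge1$ and $\beta\ge0$ there are constants $C,\kappa>0$ such that the following holds in both cases. If $\varepsilon^2n\ge C$, then $k$-sweep PSCD in raster order satisfies

$$\|G^t\|_H\ge\exp(\kappa\varepsilon^2n)\quad\text{for some }t\le n .$$

Consequently there are starting images $\mu^0\neq\hat\mu$, arbitrarily near $\hat\mu$, with

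$$\Phi(\mu^t)-\Phi(\hat\mu)>\exp(\kappa\varepsilon^2n)\,[\Phi(\mu^0)-\Phi(\hat\mu)]. \tag{9}$$

For fixed $n$ and $\varepsilon$, (9) also holds for all sufficiently fine strip discretizations with equally spaced views, because their normalized matrices $H$ and $S$ converge to the ones used here.

The proof is in Appendix C. At spatial frequency $\rho$, a sweep shifts the phase of a wave but damps it only by $O(\rho)$. A curvature deficit turns the phase shift into a gain of order $\varepsilon$. A packet with $\rho$ a small multiple of $\varepsilon$ therefore grows, and it remains inside the image for order $\varepsilon n$ iterations.

## V. Conclusion

For PSCD with a fixed number of cyclic sweeps, majorization is necessary as well as sufficient for a ray-wise rule to be monotonic on all systems. The optimum curvature of [1] is thus optimal in a stronger sense than was proved there. Even if rays are limited to 128 pixels, a one-sweep rule can undercut it by less than 0.8%. A larger guaranteed reduction requires a different algorithm, for example one with random order, a line search, or curvatures that use information from other rays.

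The negative results concern worst-case starting images and deterministic data. They do not show that Poisson noise alone destabilizes the precomputed curvature, so they are consistent with the experiments in [1]. We have not optimized the constants in Theorems 4 and 5, and we make no claim about the amplification at clinical image sizes. Whether the growth in Theorem 5 continues indefinitely under a fixed raster order remains open.

## VI. Appendix A

We prove necessity in Theorem 1(c). The construction uses the familiar fact that projections onto slowly rotating lines lose little length (see, e.g., [14]).

Suppose that $c<c^*$ at some $(l,b,y,r)$. By (1) and continuity, there is a nonzero $\Lambda>-l$ with $B(\Lambda)>c\Lambda^2/2$.

**The system.** We use one *main* ray with these data and line integral $l$. We add $K$ identical *auxiliary* rays with any fixed data and line integral $1$. Let $c_2$ be their curvature. Write

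$$\mathbf n(\varphi)=(\sin\varphi,\cos\varphi),\qquad\mathbf e(\varphi)=(\cos\varphi,-\sin\varphi).$$

Pixel $j$ has an angle $\varphi_j\in[0,\pi/2)$. Its weight is $\sin\varphi_j/\sqrt c$ on the main ray and $\cos\varphi_j/\sqrt{Kc_2}$ on each auxiliary ray. Put

$$X=\sum_jd_j\mathbf n(\varphi_j)=\left(\sqrt c\,\delta_{\rm main},\ \sqrt{Kc_2}\,\delta_{\rm aux}\right).$$

Then $Q(d)=|X|^2$. Ignoring constraints for now, an update of pixel $j$ projects $X$ orthogonally onto the line $\mathbf n(\varphi_j)\cdot X=-g_j$, and lowers the surrogate by $\Delta^2/2$. Lemma 1 lets us choose the offsets of these lines freely.

Define $\alpha\in(0,\pi/2)$ by $4(1-\cos\alpha)=1/k$. Put $P_1=(-2,0)$ and $P_2=P_1+4\mathbf e(\alpha)$. We use three consecutive groups of $J$ pixels. For $j=1,\dots,J$, the $j$th line of each group is:

1. the line through $P_1$ with normal $\mathbf n(j\alpha/J)$;
2. the line through $P_2$ with normal $\mathbf n(\alpha-j\alpha/J)$;
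3. the line $X_2=-4(1-j/J)\sin\alpha$, with normal $\mathbf n(0)$.

**One sweep.** Projecting $P+s\mathbf e(\varphi)$ onto the line through $P$ with normal $\mathbf n(\varphi')$ gives

$$P+s\cos(\varphi'-\varphi)\,\mathbf e(\varphi'),\qquad\text{with step }\Delta=-s\sin(\varphi'-\varphi).$$

Let $\chi=\cos^J(\alpha/J)$, which tends to $1$ as $J\to\infty$. Start at $(x,0)$ with $|x|<2$. The first group ends at

$$P_1+\chi(x+2)\mathbf e(\alpha)=P_2+[\chi(x+2)-4]\,\mathbf e(\alpha).$$

In the first group $s>0$ and the angle increases. In the second, $s<0$ and the angle decreases. Hence all steps in both groups are negative. The third group returns $X_2$ to zero and leaves $X_1$ unchanged. The sweep ends at $(x^+,0)$, where

$$x^+=-2+4\cos\alpha+\chi^2(x+2)-4\chi\ \longrightarrow\ x-1/k .$$

Every step has $|\Delta|\le4\alpha/J$.

**All sweeps.** Starting from the origin, the condition $|x|<2$ persists for $k$ sweeps when $J$ is large. The final point tends to $(-1,0)$, and the surrogate falls by $O(1/J)$.

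Now multiply $g$ by $-\sqrt c\,\Lambda$, which multiplies every step by the same factor. Then $\delta_{\rm aux}=0$ and $\delta_{\rm main}\to\Lambda$. The left side of (6) equals

$$[g'd+\tfrac12Q(d)]+B(\delta_{\rm main})-\tfrac12c\,\delta_{\rm main}^2\ \longrightarrow\ B(\Lambda)-\tfrac12c\Lambda^2>0 .$$

Fix $J$ so large that this quantity is positive and $\delta_{\rm main}>-l$.

**The starting image.** Give each pixel the least nonnegative initial value that keeps it nonnegative during all $k$ sweeps. Every step of a pixel on the main ray has the sign of $\Lambda$. The main line integral is therefore $[-\delta_{\rm main}]_+\le l$. Raise the first pixel until it equals $l$.

Next choose $K$ so large that the auxiliary line integral is at most $1$. This affects neither $Q$ nor the steps. Raise a pixel of the third group, which is off the main ray, until the auxiliary line integral equals $1$.

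The rule now returns the assumed curvatures, and no step is clipped. Lemma 1 completes the proof. ■

## VII. Appendix B

In this appendix and the next, $i=\sqrt{-1}$.

**Lemma 2:** Let $Z$ be the Gauss–Seidel matrix of the circulant $T$ in Theorem 2. For $m\ge2$, the number $-(m-1)/(m+1)$ is a limit of eigenvalues of $Z$ as $p\to\infty$. For $m\ge12$ and each $k$, some negative number $-\sigma$ with $\sigma\ge1-\pi^2/(m-2\pi)$ is a limit of eigenvalues of $Z^k$.

*Proof:* Put

$$P(\zeta)=\sum_{s=1}^{m-1}(m-s)\zeta^s,\qquad F(\zeta)=-\frac{P(\zeta)}{m+P(1/\zeta)}.$$

Let $u_t$ be the value written at update $t$ into pixel $t\bmod p$. Gauss–Seidel is the recursion

$$mu_t+\sum_{s=1}^{m-1}(m-s)(u_{t-s}+u_{t+s-p})=0 .$$

The sequence $u_t=\zeta^t$ solves it if $\zeta^p=F(\zeta)$, and then $\zeta^p$ is an eigenvalue of $Z$.

For real $\omega$, put

$$\hat M=m+P(e^{-i\omega}),\qquad\hat T=2\operatorname{Re}\hat M-m=\frac{\sin^2(m\omega/2)}{\sin^2(\omega/2)},\qquad z(\omega)=F(e^{i\omega})=1-\frac{\hat T}{\hat M}.$$

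Since $\operatorname{Re}\hat M>0$, the function $F$ is holomorphic near the unit circle. Choose $p$th roots of unity $\zeta_p\to e^{i\omega}$. The functions $w\mapsto e^w-F(\zeta_pe^{w/p})$ converge locally uniformly to $e^w-z(\omega)$. By Hurwitz's theorem, every nonzero $z(\omega)$ is therefore a limit of eigenvalues. Taking $\omega=0$ proves the first claim.

Next we show that $|\hat M|\ge m^2/(2\pi)$ on $[0,2\pi/m]$. For $\omega\le\pi/m$ we have $|\hat M|\ge\hat T/2\ge2m^2/\pi^2$, which is enough. For $\pi/m\le\omega\le2\pi/m$, use

$$(1-e^{-i\omega})\hat M=m-\sum_{s=1}^me^{-is\omega}.$$

The sum has real part $\sin(m\omega/2)\cos((m+1)\omega/2)/\sin(\omega/2)\le0$. Thus $|\hat M|\ge m/\omega\ge m^2/(2\pi)$.

On $[0,2\pi/m]$ it follows that

$$0\le1-|z|^2=\frac{m\hat T}{|\hat M|^2}\le\frac{2\pi}m|1-z|. \tag{10}$$

Using $|1-z|\le1+|z|$ gives $|z|\ge1-2\pi/m>0$. As $\omega$ runs from $0$ to $2\pi/m$, the point $z$ moves from the negative axis to $1$. At some point, therefore, $|\arg z|=\pi/k$.

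At that point $z^k=-|z|^k$ and $|1-z|\le1-|z|+\pi/k$. Substituting in (10) gives

$$(1-|z|)(2-4\pi/m)\le2\pi^2/(mk).$$

Hence $|z|^k\ge1-k(1-|z|)\ge1-\pi^2/(m-2\pi)$. ■

## VIII. Appendix C

We prove Theorem 5. We compute the frequency response on the infinite lattice, in the spirit of [8]. We then transfer it to the finite image with a wave packet, a standard device for nonnormal operators [15]. Positive constants $C$ and $\kappa$ may change from line to line, and depend only on $k$ and $\beta$.

The matrices $H$, $S$ and $M$ are restrictions of convolution kernels on $\mathbb Z^2$, apart from the diagonal penalty entries of border pixels. We use the same letters for the kernels. The likelihood kernel is a pixel average of a bounded angular factor times $1/|x|$, so $|S(j)|\le C/(1+|j|)$. In raster order, $M(j)=S(j)$ if $j_2>0$, or if $j_2=0$ and $j_1\ge0$. Otherwise $M(j)=0$.

We write $\hat x(\omega)=\sum_jx(j)e^{-i\omega\cdot j}$. The Fourier slice theorem gives

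$$\hat S(\omega)=\sum_{\xi\in\omega+2\pi\mathbb Z^2}\frac{1-\varepsilon v(\xi)}{(\xi_1^2+\xi_2^2)^{1/2}}\prod_{a=1}^2\left(\frac{\sin(\xi_a/2)}{\xi_a/2}\right)^2+\beta(4-2\cos\omega_1-2\cos\omega_2), \tag{11}$$

where $v(\xi)$ is $(\xi_1^2-\xi_2^2)/(\xi_1^2+\xi_2^2)$ or $1$. Setting $\varepsilon=0$ gives $\hat H$.

Let $S_q(\omega_1)$ be the $L^2$ transform of the row $S(\cdot,q)$, and let $S_0^+$ be that of the half row $j_1\ge0$, $j_2=0$. The symbol of $M$ is

$$\hat M(\omega)=S_0^+(\omega_1)+\sum_{q\ge1}S_q(\omega_1)e^{-iq\omega_2}.$$

**Lemma 3:** Let $0<\rho\le1$ and $0\le\varepsilon\le1/2$. On the region $|\omega_1-\rho|<\rho/8$, $\operatorname{Im}\omega_2<\rho/8$, the function $\hat M$ is holomorphic and bounded by $C/\rho$. The same holds for $\hat S$ and $\hat H$ on the part of this region where $|\operatorname{Im}\omega_2|<\rho/8$.

*Proof:* Suppose that $|\omega_1-\rho|\le\rho/4$ and $|\operatorname{Im}\omega_2|\le\rho/4$. Every $\xi$ in (11) then has $\operatorname{Re}(\xi_1^2+\xi_2^2)\ge|\operatorname{Re}\xi|^2/2$. The product in (11) is $O\big((1+|\xi_1|)^{-2}(1+|\xi_2|)^{-2}\big)$. So $\hat S$ is holomorphic, is periodic in $\omega_2$, and satisfies

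$$|\hat S|\le C/(\rho+|\operatorname{Re}\omega_2|)\qquad\text{for }|\operatorname{Re}\omega_2|\le\pi .$$

This proves the claims for $\hat S$ and $\hat H$.

Parseval's identity on the line $\operatorname{Im}\omega_2=\rho/4$ gives $\sum_q|S_q(\omega_1)|^2e^{q\rho/2}\le C/\rho$. By Cauchy–Schwarz, $\sum_{q\ge1}|S_q|e^{q\rho/8}\le C/\rho$, which handles the full rows. We also obtain $|S_0|\le C\rho^{-1/2}$ on the disc $|\omega_1-\rho|\le\rho/4$.

For the half row, when $\operatorname{Im}\omega_1<0$,

$$S_0^+(\omega_1)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{S_0(w)\,dw}{1-e^{i(w-\omega_1)}} .$$

Replace the segment $[3\rho/4,5\rho/4]$ by the semicircle above it. The integral then continues holomorphically to $|\omega_1-\rho|<\rho/8$, where the denominator has modulus at least $\kappa\rho$. The integral of $|S_0|$ along the contour is bounded, by the disc estimate and the uniform $\ell^2$ bound on $S(\cdot,0)$. Thus $|S_0^+|\le C/\rho$. ■

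The response of one sweep on the surrogate is $z=1-\hat S/\hat M$. Since $S$ is real and even, at real frequencies we have

$$2\operatorname{Re}\hat M=\hat S+S(0),\qquad1-|z|^2=S(0)\hat S/|\hat M|^2. \tag{12}$$

**Lemma 4:** There are $\rho_0>0$ and $\alpha\in(0,1/16]$, depending only on $k$ and $\beta$, with the following property. For $0<\rho\le\rho_0$ and $0\le\varepsilon\le1/2$, there is a real point $\omega^0=(\rho,\tau\rho)$ with $|\tau|\le1/8$ such that

$$|\hat M|\ge\kappa/\rho,\qquad|\hat S|\ge\kappa/\rho,\qquad|1-z^k|\ge\kappa$$

on the complex polydisc $\Pi$ of radius $\alpha\rho$ about $\omega^0$.

*Proof:* At real frequencies all terms of (11) are nonnegative. With (12), this gives the first two bounds at every real point $(\rho,\tau\rho)$ with $|\tau|\le1/8$. By Lemma 3 and Cauchy's estimates, these bounds persist on polydiscs of radius proportional to $\rho$, and there $|\nabla z^k|\le C/\rho$. It therefore suffices to bound $\max_{|\tau|\le1/8}|1-z^k|$ away from zero for small $\rho$.

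Suppose instead that this maximum tends to zero along a sequence with $\rho\to0$ and $\varepsilon\to\varepsilon_0$. By Lemma 3 and Montel's theorem, a subsequence of $\rho\hat M(\rho,\rho\tau)$ converges to a bounded holomorphic function $M_\infty(\tau)$ on $\operatorname{Im}\tau<1/8$. By (11), for real $\tau$,

$$\rho\hat S(\rho,\rho\tau)\to S_\infty(\tau)=\frac{1-\varepsilon_0v(1,\tau)}{(1+\tau^2)^{1/2}} .$$

On $[-1/8,1/8]$, the continuous function $1-S_\infty/M_\infty$ takes values among the $k$th roots of unity, so it is constant. Thus $S_\infty$ is a constant multiple of $M_\infty$ on this interval. By analytic continuation the same holds on $\{|\tau|<1,\ \operatorname{Im}\tau<1/8\}$. But $S_\infty$ is unbounded as $\tau\to-i$ in both cases, which is a contradiction. ■

*Proof of Theorem 5:*

**Gain per iteration.** The response of a full iteration is $\hat G=1-\lambda(1-z^k)$, where $\lambda=\hat H/\hat S$. On $\Pi$ we have $|\hat G|\le C_1$ for some constant $C_1\ge2$.

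At real points of $\Pi$, the term $\xi=\omega$ of (11) has $v\ge1/2$. The other terms contribute $O(\varepsilon)$ to $\hat H-\hat S$. Hence $\lambda\ge1+\kappa\varepsilon$ for small $\rho$. Also $0\le1-|z|^{2k}\le C\rho$ by (12). Now

$$|\hat G|^2-1=\lambda\left[(\lambda-1)|1-z^k|^2-(1-|z|^{2k})\right].$$

Take $\rho=\eta\varepsilon$ with a sufficiently small constant $\eta$. By Lemma 4,

$$|\hat G|\ge1+\kappa\varepsilon\quad\text{at all real points of }\Pi. \tag{13}$$

**The packet.** Let $\nu\ge3$ be an integer. We use a standard cutoff [16, Ch. 1]. Convolve the indicator of $[-\alpha\rho/4,\alpha\rho/4]$ with $\nu+1$ centered uniform densities, each of width $\alpha\rho/(4\nu+4)$. Let $\phi$ be the product of two such functions, one in each variable, centered at $\omega^0$.

Then $\phi=1$ on a square of side $\alpha\rho/4$, and its support lies within $\alpha\rho/2$ of $\omega^0$ in each variable. Its derivatives of order $a\le\nu$ in either variable are at most $(C\nu/\rho)^a$.

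Suppose $F$ is holomorphic on $\Pi$ with $|F|\le K$, and let $\hat u=F\phi$. Cauchy's estimates, Leibniz's rule and $\nu$ integrations by parts give

$$|u(j)|\le K\left(\frac{C_2\nu}{\rho|j|_\infty}\right)^\nu$$

for a constant $C_2\ge1$. Choose $\nu=\lfloor\rho n/(4eC_2)\rfloor$, which is at least $3$ when $\varepsilon^2n$ is large. Then

$$\sum_{|j|_\infty>n/4}|u(j)|\le CKn^2e^{-\nu}. \tag{14}$$

Let $t_1=\lfloor\nu/(2\log C_1)\rfloor\le n$. For $0\le t\le t_1$ and $0\le s\le k$, define lattice functions by

$$\hat x^t=\hat G^t\phi,\qquad\hat d^{t,s}=-\lambda(1-z^s)\hat G^t\phi .$$

They are absolutely summable, and (14) applies to each with $K=Ce^{\nu/2}$. On $\mathbb Z^2$ they satisfy the equations of the linearized iteration exactly:

$$d^{t,0}=0,\qquad M*(d^{t,s+1}-d^{t,s})+S*d^{t,s}+H*x^t=0,\qquad x^{t+1}=x^t+d^{t,k}. \tag{15}$$

**Restriction to the image.** Center the image so that the box $|j|_\infty\le n/4$ contains only interior pixels. The kernels are bounded, and they agree with the finite matrices in the columns indexed by this box. By (14), the restricted functions satisfy the finite version of (15) with residual entries of size at most $Cn^2e^{-\nu/2}$.

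The finite matrices have norms at most $Cn^2$. Also $\|M^{-1}\|\le C$, since $M+M'\succeq D\succeq\kappa I$. It follows that, on the image,

$$x^{t+1}=Gx^t+w^t,\qquad\|w^t\|_H\le n^Ce^{-\nu/2}.$$

Let $E_t=(2\pi)^{-2}\int\hat H|\hat G|^{2t}\phi^2\,d\omega$ be the lattice energy of $x^t$. The finite and lattice energy norms agree on functions supported in the box, and both are at most $C$ times the $\ell^1$ norm. Hence

$$\big|\,\|x^t\|_H-\sqrt{E_t}\,\big|\le Cn^2e^{-\nu/2}.$$

We also have $E_0\ge\kappa\rho$, and (13) gives $E_t\ge(1+\kappa\varepsilon)^{2t}E_0$.

When $\varepsilon^2n$ exceeds a large constant, $n$ is large, $\nu\ge\kappa\sqrt n$ and $\rho\ge\eta/\sqrt n$. The last displayed error and $\sum_{t<t_1}\|w^t\|_H$ are then each at most $\sqrt{E_0}/4$. With $\Gamma=\max_{t\le t_1}\|G^t\|_H$, we obtain

$$\tfrac34\sqrt{E_{t_1}}\le\|x^{t_1}\|_H\le\Gamma\Big(\|x^0\|_H+\sum_{t<t_1}\|w^t\|_H\Big)\le\tfrac32\Gamma\sqrt{E_0}.$$

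Since $t_1\ge\kappa\varepsilon n$, this gives $\Gamma\ge\frac12(1+\kappa\varepsilon)^{t_1}\ge\exp(\kappa\varepsilon^2n)$, after decreasing $\kappa$.

A real matrix has the same operator norm on real and complex vectors. So $\Gamma$ is attained at some $t\le t_1$ by a real vector $x$. For $\mu^0=\hat\mu+\gamma x$ and $\gamma\to0$, the ratio of the objective errors in (9) tends to $\Gamma^2$. This proves (9). ■
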